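\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[title]{appendix}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{rem}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ol}{\overline}

\title{American Options with Last Exit Times in L\'evy Models:\\ When Is a Threshold Rule Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

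\begin{document}
\maketitle

\begin{abstract}
We consider the finite-maturity American put that is cancelled at the last time the stock is at or above a level $L$. The model is risk-neutral, the interest rate is positive, and the log-price is a L\'evy process with a non-zero Gaussian part. Suppose that downward jumps are absent or have a log-convex L\'evy density. We prove that a threshold rule is optimal for every $L$ if and only if there are no upward jumps. In that case, for all strikes, levels and maturities, the exercise boundary is continuous and monotone, and it is characterised by a closed integral equation that does not rely on smooth fit. The converse needs no condition on the downward jumps. Upward jumps of any kind, however rare, make the exercise region disconnected and non-monotone in time for some levels $L$ just above the strike. The positive result rests on a theorem in fluctuation theory: for a spectrally negative process with a Gaussian part and a monotone L\'evy density, the tail of the supremum is log-concave in the level and totally positive of order two in time and level.

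\medskip
\noindent\textbf{Classifications:} 60G40, 60G51, 91G20, 35R35
\end{abstract}

\section{Introduction}
The holder of an ordinary American put exercises when the stock falls to a critical price, and this price rises as maturity approaches. Jumps do not alter this picture, see \cite{LM}. We ask whether it survives when the put is cancelled at a last exit time, which the holder cannot recognise when it occurs. Wu and Li \cite{WL} studied this problem for geometric Brownian motion. We show that in L\'evy models the answer depends on the direction of the jumps.

\medskip
\noindent\textbf{The problem.}
Let $X=\sigma W+Y$, where $\sigma>0$, $W$ is a Brownian motion and $Y$ is an independent L\'evy process with no Gaussian part and with L\'evy measure $\Pi$. Write $X^x=x+X$. The stock price is $e^{X^x}$, and $\E e^{X_1}=e^r$, where $r>0$ is the interest rate. Given $K,L,T>0$, put
\[
k=\log K,\qquad \ell=\log L,\qquad g(x)=(K-e^x)^+,\qquad \theta=\sup\{t\le T:X^x_t\ge\ell\},
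\]
with $\sup\emptyset=0$. The problem is to find
\begin{equation}\label{problem}
\sup_{\tau\le T}\E\big[e^{-r\tau}g(X^x_\tau)I\{\tau<\theta\}\big],
\end{equation}
where $\tau$ runs over the stopping times of the augmented filtration $(\mathcal F_t)$ of $X$. No order between $K$ and $L$ is imposed.

\emph{Motivating example.} In Kou's model \cite{Kou} the upward and downward jumps are exponentially distributed. When the upward intensity is zero, Palmowski and St\c{e}pniak \cite{PSt} solved the perpetual problem with $L>K$. Our results solve the finite-maturity problem in their model. They also show that the form of the solution is lost, for suitable $L$, as soon as the upward intensity is positive.

\medskip
\noindent\textbf{Reformulation.}
We use the time to maturity $s$ as the time variable. With $\ol X_s=\sup_{t\le s}X_t$, set
\begin{equation}\label{V}
Z(s,x)=\P(x+\ol X_s\ge\ell),\qquad G=gZ,\qquad V(s,x)=\sup_{\tau\le s}\E\big[e^{-r\tau}G(s-\tau,X^x_\tau)\big].
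\end{equation}
The function $Z$ gives the Az\'ema supermartingale of $\theta$, and \eqref{problem} equals $V(T,x)$ (Proposition \ref{azema}).

\medskip
\noindent\textbf{Analytical contributions.}
The usual proof that a boundary is monotone requires the generator applied to $G$ to be monotone in time. In \cite{WL} this is assumed on the relevant region and checked numerically, using the Brownian formula for $Z$. We work instead with $V/Z$, the price conditional on survival.
\begin{enumerate}
\item If there are no upward jumps and the L\'evy density is monotone, conditioning a lattice version of $X$ to reach $\ell$ preserves its stochastic monotonicity. This gives total positivity of $Z$.
\item If the L\'evy density is moreover log-convex, $V(s,\cdot)$ stays unimodal. Together with total positivity, this forces $V/Z$ to increase in $s$.
\item With upward jumps, a nearby level is reached by a jump when very little time remains, and by diffusion when slightly more remains. The change from one mechanism to the other is abrupt, and it creates a separate piece of the stopping set.
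\end{enumerate}

\medskip
\noindent\textbf{Main results.}
Assumption \ref{LC} states that downward jumps are absent or have a log-convex L\'evy density. It allows infinite activity and infinite variation. It holds for every completely monotone density, so for exponential, hyperexponential, gamma, stable and tempered stable jumps.
\begin{enumerate}
\item A dichotomy. Under Assumption \ref{LC}, each of the following holds for every $L$ if and only if $X$ has no upward jumps: a threshold rule is optimal; the stopping set is connected at each time; the stopping set grows as maturity approaches (Theorem \ref{main}).
\item The solution without upward jumps. Under Assumption \ref{LC}, for all $K$ and $L$, the stopping set is $\{x\le b(s)\}$ with $b$ continuous and decreasing and $b(0+)=k$ (Proposition \ref{boundary}). The boundary, together with a weight on the times at which $b=\ell$, is the unique solution of a closed integral equation (Theorem \ref{inteq}). If $b$ reaches $\ell$, it stays there for a positive length of time (Proposition \ref{stick}).
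\item Failure with upward jumps. If $\Pi(0,\infty)>0$, then, whatever the downward jumps, there are levels $L>K$ and times at which the optimal action, read in increasing order of the stock price, changes from stopping to continuing and back to stopping (Theorem \ref{island}).
\item The supremum. If $X$ has no upward jumps and its L\'evy density is monotone, then $\P(\ol X_s\ge a)$ is log-concave in $a$ and totally positive of order two in $(s,a)$ (Theorem \ref{TP}).
\end{enumerate}
We do not treat $\sigma=0$, and we do not claim that log-convexity is necessary. The levels in the third result are close to $K$, and the times are close to maturity.

\medskip
\noindent\textbf{Related work.}
The closest work is \cite{WL}, which treats $\Pi=0$, $r<\sigma^2/2$ and $L<K$. Unless the boundary is that of the ordinary put, its main theorem is conditional on the numerical assumption above, and its integral equation contains a derivative of the value function. We take from it the observation that the maximiser of $G(s,\cdot)$ is a stopping point. It also proves log-concavity of $Z(s,\cdot)$ in the Brownian case. Perpetual problems are solved in \cite{GLW,LW,PSt}. Comparing drifts at different times to obtain a monotone boundary is the method of \cite{Mil} for diffusions; the proof of Theorem \ref{mono} ends with a comparison of this kind. Hazard rate orderings of skip-free chains are studied in \cite{Kij}, and log-concavity of functions attached to stable laws in \cite{FS}. Log-convex L\'evy densities also yield simple optimal strategies in the dividend problem \cite{KRS}. For the effect of kinks in time-independent gains, see \cite{DA22}. Our proofs of continuity and uniqueness adapt those of \cite{DA15} and \cite{Pes}, and Lemma \ref{measure} is a version of a bound of Jacka \cite{Jac}.

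\medskip
\noindent\textbf{Organisation.}
Section \ref{sZ} proves total positivity, and Section \ref{sF} sets up the free-boundary problem. Section \ref{sCD} describes the stopping set, first without and then with upward jumps. Section \ref{sR} contains the dichotomy and the integral equation. Approximation arguments are in the appendix.

\section{The Optimal Stopping Problem}
The words increasing and decreasing are meant in the weak sense. We use three standard facts.
\begin{itemize}
\item[(F1)] The density $p_t$ of $X_t$ is a Gaussian density convolved with the law of $Y_t$. It is therefore positive, and its derivatives $\partial_y^jp_t(y)$, $j\ge0$, are jointly continuous and bounded by $C_jt^{-(j+1)/2}$.
\item[(F2)] As $t\downarrow0$, $Y_t/\sqrt t\to0$ in probability. Hence the density of $X_t/\sqrt t$ converges to that of $\sigma W_1$, pointwise and in $L^1$. Also $\E[|X_t|\wedge1]=O(\sqrt t)$, and $\P(\sup_{u\le t}|X_u|\ge\alpha)=O(t)$ for each $\alpha>0$.
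\item[(F3)] Two bounded functions of one real random variable are non-negatively correlated if they are monotone in the same direction, and non-positively correlated if they are monotone in opposite directions.
\end{itemize}

\subsection{The Az\'ema Supermartingale}\label{sZ}

\begin{Proposition}\label{azema}
The function $Z$ is increasing in each variable, positive for $s>0$, and continuous except at $(0,\ell)$. For every stopping time $\tau$ we have $\P(\theta>\tau|\mathcal F_\tau)=Z(T-\tau,X^x_\tau)$ on $\{\tau<T\}$. The supremum \eqref{problem} equals $V(T,x)$.
\end{Proposition}
\begin{proof}
Since $\sigma>0$, zero is regular for both half-lines. By \cite[Theorem 1]{Cha}, the law of $\ol X_s$, $s>0$, is then equivalent to the mean occupation measure of $X$ on $[0,\infty)$ up to time $s$, so it has no atoms. This and (F1) give the first sentence. On $\{\tau<T\}$, the event $\{\theta>\tau\}$ lies between $\{\sup_{[\tau,T]}X^x>\ell\}$ and $\{\sup_{[\tau,T]}X^x\ge\ell\}$, so the strong Markov property gives the second. Finally, $X^x_{T-}=X^x_T\ne\ell$ almost surely. Replacing $\tau$ by $\tau\wedge(T-1/n)$ therefore shows that stopping times $\tau<T$ suffice in \eqref{V}.
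\end{proof}

When the downward jumps have a L\'evy density, we write $\Pi(-dy)=\nu(y)\,dy$ for $y>0$.

\begin{Assumption}\label{LC}
The density $\nu$ exists, and is either identically zero or log-convex on $(0,\infty)$.
\end{Assumption}

Such a density is decreasing, because it is integrable at infinity. The assumption is in force only where we say so.

Our inequalities will be proved on the lattice $\ell+\varepsilon\mathbb Z$ with time step $\Delta$. Given positive weights $(q_j)_{j\ge-1}$ with sum one, put
\[
Pf(i)=\sum_{j\ge-1}q_jf(i-j),\qquad \beta=e^{-r\Delta},\qquad \hat g(i)=g(\ell+\varepsilon i),\qquad i\in\mathbb Z.
\]
Set $z_n(i)=1$ for $i\ge0$ and all $n\ge0$. For $i<0$ set
\[
z_0(i)=q_{-1}^{|i|},\qquad z_{n+1}(i)=Pz_n(i).
\]
We use this $z_0$, rather than an indicator, to avoid dividing by zero. Each $z_n$ is positive and increasing, and tends to zero at $-\infty$. The lattice gain and value are
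\[
\gamma_n=\hat gz_n,\qquad v_0=\gamma_0,\qquad v_{n+1}=\max\{\gamma_{n+1},\beta Pv_n\}.
\]

\begin{Lemma}\label{lattice}
Suppose that $X$ has no upward jumps and that $\nu$ exists and is decreasing. For $\varepsilon=2^{-N}$ one can choose a power of two $\Delta\le\varepsilon$ and weights $(q_j)$ with the following properties.
\begin{itemize}
\item[(i)] $q_0\ge q_1\ge\cdots$. Under Assumption \ref{LC}, the ratio $q_{j-1}/q_j$ is moreover decreasing in $j\ge1$.
\item[(ii)] $\beta\sum_jq_je^{-j\varepsilon}=1$.
\item[(iii)] Let $s>0$ and $x-\ell$ be dyadic, and put $n=s/\Delta$, $i=(x-\ell)/\varepsilon$. Then $z_n(i)\to Z(s,x)$ and $v_n(i)\to V(s,x)$ as $N\to\infty$.
\end{itemize}
\end{Lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\begin{Lemma}\label{latticeTP}
If $q_0\ge q_1\ge\cdots$, then for every $n$ the functions
\[
R_n(i)=\frac{z_n(i)}{z_{n+1}(i)}\qquad\text{and}\qquad Q_n(i)=\frac{z_n(i-1)}{z_n(i)}
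\]
are increasing on $\mathbb Z$. In particular $z_n\le z_{n+1}$.
\end{Lemma}
\begin{proof}
We first show that
\begin{equation}\label{average}
\text{if $w>0$ and $f$ are bounded and increasing, then $P(wf)/Pw$ is increasing.}
\end{equation}
At $i$, this ratio is the mean of $f$ under the law $\pi_i(j)=q_{i-j}w(j)/Pw(i)$, $j\le i+1$. For $j\le i$ we have $q_{i+1-j}\le q_{i-j}$. Since $Pw(i+1)\ge Pw(i)$, it follows that $\pi_{i+1}(j)\le\pi_i(j)$ for $j\le i$. As $\pi_i$ has no mass above $i+1$, the law $\pi_{i+1}$ dominates $\pi_i$ stochastically. This proves \eqref{average}.

The function $R_0$ equals the constant $(1+\sum_{j\ge0}q_jq_{-1}^j)^{-1}$ on $i<0$ and equals one on $i\ge0$. Suppose that $R_n$ is increasing, and so at most one. On $i<0$ we have $R_{n+1}=P(z_{n+1}R_n)/Pz_{n+1}$, which is increasing by \eqref{average} and is at most one. On $i\ge0$ we have $R_{n+1}=1$. Thus $R_{n+1}$ is increasing.

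The function $Q_0$ equals $q_{-1}$ on $i\le0$ and equals one on $i>0$. Suppose that $Q_n$ is increasing. On $i<0$ we have $Q_{n+1}=P(z_nQ_n)/Pz_n$, which is increasing by \eqref{average}. It is also an average of values $Q_n(j)$ with $j\le0$, so it is at most
\[
Q_n(0)=z_n(-1)\le z_{n+1}(-1)=Q_{n+1}(0)\le1.
\]
Since $Q_{n+1}=1$ on $i>0$, the induction is complete.
\end{proof}

\begin{Theorem}\label{TP}
Suppose that $X$ has no upward jumps and that $\nu$ exists and is decreasing. Then $a\mapsto\P(\ol X_s\ge a)$ is log-concave for each $s>0$. For $0<s<s'$ and $a<a'$,
\[
\P(\ol X_s\ge a')\,\P(\ol X_{s'}\ge a)\le\P(\ol X_s\ge a)\,\P(\ol X_{s'}\ge a').
\]
\end{Theorem}
\begin{proof}
By Lemma \ref{latticeTP}, $z_n$ is log-concave, and $z_n/z_{n'}=R_n\cdots R_{n'-1}$ is increasing for $n<n'$. Both properties pass to $Z$ at dyadic points by Lemma \ref{lattice}, and to all points by continuity.
\end{proof}

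\begin{rem}
The sign of $r=\log\E e^{X_1}$ is not used in the approximation of $Z$. Theorem \ref{TP} therefore holds for every drift.
\end{rem}

\subsection{The Free-boundary Problem}\label{sF}

\begin{Definition}
The continuation set $\cC$ and the stopping set $\cD$ are the subsets of $(0,\infty)\times\R$ on which $V>G$ and $V=G$ respectively. Put $\cD_s=\{x:(s,x)\in\cD\}$. For a starting point $(s,x)$ and a Borel function $c$, let
\[
\tau_\cD=\inf\{t\in[0,s):X^x_t\in\cD_{s-t}\}\wedge s,\qquad \tau_c=\inf\{t\in[0,s):X^x_t\le c(s-t)\}\wedge s.
\]
We say that \emph{a threshold rule is optimal} if there is a function $c$ for which $\tau_c$ attains $V(s,x)$ for all $(s,x)\in(0,T]\times\R$.
\end{Definition}

\begin{Lemma}\label{cont}
The function $V$ is continuous except possibly at $(0,\ell)$, and $\tau_\cD$ is optimal. The process $e^{-rt}V(s-t,X^x_t)$ is a supermartingale, and is a martingale when stopped at $\tau_\cD$.
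\end{Lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Both $G$ and $V$ are increasing in $s$. Hence every maximiser of $G(s,\cdot)$ belongs to $\cD_s$. Also $V(s,\cdot)>0$ for $s>0$, so $\cD_s\subset(-\infty,k)$.

Let $V^A(s,x)$ be the value of the ordinary American put. It equals $g(x)$ on a half-line $(-\infty,B(s)]$, which is non-empty because the perpetual put has a positive exercise price \cite{Mor}.

\begin{Lemma}\label{below}
We have $V\le V^AZ$. In particular $(-\infty,B(s)]\subset\cD_s$.
\end{Lemma}
\begin{proof}
The function $V^A$ is decreasing in $x$ and $Z$ is increasing in $x$. The processes $e^{-rt}V^A(s-t,X^x_t)$ and $Z(s-t,X^x_t)$ are non-negative right-continuous supermartingales. By (F3) and the Markov property, so is their product. Since $V^AZ\ge G$, optional sampling gives the claim.
\end{proof}

For the rest of this subsection, suppose that $X$ has no upward jumps and that $\nu$ exists. Put $\cA=-\partial_s+\mathbb L-r$, where
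\[
\mathbb Lf(x)=\tfrac{\sigma^2}{2}(f''-f')(x)+rf'(x)+\int_0^\infty\big(f(x-y)-f(x)+(1-e^{-y})f'(x)\big)\nu(y)\,dy.
\]
For a test function $\phi$, the function $\mathbb L^*\phi$ given by the adjoint operator is integrable and vanishes to the right of the support of $\phi$.

Let $F(s,x)=(K-e^x)Z(s,x)$. Then $F\le G$, with equality for $x\le k$. Define
\begin{align*}
h(s,x)&=\begin{cases}
rKZ(s,x)+\sigma^2e^xZ_x(s,x)+\int_0^\infty(e^x-e^{x-y})\big(Z(s,x)-Z(s,x-y)\big)\nu(y)\,dy,&x<\ell,\\[2pt]
rK+\int_0^\infty(K-e^{x-y})\big(1-Z(s,x-y)\big)\nu(y)\,dy,&x>\ell,
\end{cases}\\
\eta(s)&=\tfrac{\sigma^2}{2}(K-L)Z_x(s,\ell-),\qquad \mu(ds,dx)=h(s,x)\,ds\,dx+\eta(s)\,ds\,\delta_\ell(dx).
\end{align*}
These quantities are explicit in terms of $p_t$, see \eqref{kendall}. Let $l$ be the occupation density of $X^x$ at $\ell$, so that $\E l_t=\int_0^tp_u(\ell-x)\,du$. For a starting point $(s,x)$, put
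\begin{equation}\label{A}
A_t=\int_0^te^{-ru}h(s-u,X^x_u)\,du+\int_0^te^{-ru}\eta(s-u)\,dl_u.
\end{equation}
A \emph{strip} is a set $[s_1,s_2]\times\R$ with $0<s_1<s_2<\infty$.

\begin{Lemma}\label{ito}
\begin{itemize}
\item[(i)] On $\{x<k\}$ we have $\mu\ge rKZ\,ds\,dx$. If $L<K$, this holds everywhere, and $\eta$ is positive and continuous.
\item[(ii)] On each strip, $\eta$ is bounded, $|h(s,x)|\le C+h_0(x)$ with $h_0\in L^1(\R)$, and the restriction of $\mu$ to $\{x<k\}$ is finite.
\item[(iii)] We have $\cA F=-\mu$ in the sense of distributions. For $\delta>0$ and a stopping time $\tau\le s-\delta$,
\begin{equation}\label{dynF}
F(s,x)=\E\big[e^{-r\tau}F(s-\tau,X^x_\tau)+A_\tau\big].
\end{equation}
\item[(iv)] If $x<k$, $\tau\le s$ and $X^x_t<k$ for all $t<\tau$, then $A$ is increasing on $[0,\tau]$ and
\begin{equation}\label{dynG}
G(s,x)=\E\big[e^{-r\tau}G(s-\tau,X^x_\tau)+A_\tau\big].
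\end{equation}
\end{itemize}
\end{Lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

The next lemma takes the place of the smooth-fit condition.

\begin{Lemma}\label{measure}
The distribution $m=-\cA V$ is a measure. It vanishes on $\cC$ and satisfies $0\le m\le\mu$ on $\cD$.
\end{Lemma}
\begin{proof}
Write $\cP_tf(s,x)=e^{-rt}\E f(s-t,X^x_t)$ and $\tau=\tau_\cD$, and let $|A|$ be the variation process of $A$. We have $V\ge F$, with equality on $\cD$. For $t<s$, Lemma \ref{cont} and \eqref{dynF} give
\begin{align*}
0\le(V-\cP_tV)(s,x)&\le\E\big[I\{\tau<t\}\big(e^{-r\tau}F(s-\tau,X^x_\tau)-e^{-rt}F(s-t,X^x_t)\big)\big]\\
&=\E[A_t-A_{\tau\wedge t}]\le\E|A|_t.
\end{align*}
Multiply by a test function $\phi\ge0$, integrate over $(s,x)$, divide by $t$ and let $t\downarrow0$. The term $V-\cP_tV$ gives $\langle m,\phi\rangle$. The last term gives
\[
\lim_{t\downarrow0}\frac1t\int_0^te^{-ru}\,\E\int\phi(s+u,y-X_u)\,|\mu|(ds,dy)\,du=\int\phi\,d|\mu|,
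\]
by Lemma \ref{ito}(ii) and bounded convergence. Hence $0\le m\le|\mu|$, and $|\mu|=\mu$ on $\cD$.

By (F1) and Lemma \ref{ito}(ii), $\E|A|_t=O(\sqrt t)$ uniformly over starting points in a strip. By (F2), $\P(\tau<t)=O(t)$ uniformly on compact subsets of the open set $\cC$. The strong Markov property at $\tau$ now gives $V-\cP_tV=O(t^{3/2})$ on such subsets. Thus $m=0$ on $\cC$.
\end{proof}

\subsection{The Continuation and Stopping Sets}\label{sCD}

\subsubsection{In the Case of No Upward Jumps}

Here we suppose that $\Pi(0,\infty)=0$ and that Assumption \ref{LC} holds, and we use the weights of Lemma \ref{lattice}.

By Lemma \ref{latticeTP}, $\gamma_n$ is log-concave. Since it vanishes at $\pm\infty$, it increases strictly up to its smallest maximiser $i_n$ and decreases afterwards. As $R_n$ is increasing, $\gamma_n(i+1)\le\gamma_n(i)$ implies $\gamma_{n+1}(i+1)\le\gamma_{n+1}(i)$. Therefore $i_{n+1}\le i_n$. We also have $\gamma_{n+1}\ge\gamma_n$, and so $v_{n+1}\ge v_n$ by induction.

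The operator $P$ need not preserve unimodality. The proof below controls $Pv_n$ only at points where $Pv_n\ge v_n$, which is all that the recursion requires. This is the only place where log-convexity is used beyond the monotonicity of $\nu$.

\begin{Lemma}\label{unimodal}
For every $n$, we have $v_n=\gamma_n$ on $\{i\le i_n\}$, and $v_n$ is decreasing on $\{i\ge i_n\}$.
\end{Lemma}
\begin{proof}
The claim holds for $n=0$. Suppose that it holds for $n$.

Let $i<i_n$. At every site $j\le i+1$ we have $v_n(j)=\hat g(j)z_n(j)$ and $\hat g(j)=K-Le^{\varepsilon j}$. By (F3) and Lemma \ref{lattice}(ii),
\[
\beta Pv_n(i)\le\beta P\hat g(i)\,Pz_n(i)\le\hat g(i)z_{n+1}(i)=\gamma_{n+1}(i).
\]
At $i_n$ we have $\beta Pv_n(i_n)\le\max v_n=\gamma_n(i_n)\le\gamma_{n+1}(i_n)$. Hence $v_{n+1}=\gamma_{n+1}$ on $\{i\le i_n\}$. Since $i_{n+1}\le i_n$, it remains to prove that $v_{n+1}(i)\le v_{n+1}(i-1)$ for $i>i_n$.

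This is clear if $v_{n+1}(i)=\gamma_{n+1}(i)$, because $\gamma_{n+1}(i)\le\gamma_{n+1}(i-1)$. Otherwise
\[
Pv_n(i)\ge\beta Pv_n(i)=v_{n+1}(i)\ge v_n(i).
\]
Put $d_j=v_n(i-j)-v_n(i)$. As $d_{-1}\le0=d_0$, we obtain
\begin{equation}\label{dsum}
\sum_{j\ge1}q_jd_j\ge Pv_n(i)-v_n(i)\ge0.
\end{equation}
By the induction hypothesis, $v_n$ is unimodal with a mode at $i_n<i$. So there is $J\in\{1,2,\dots,\infty\}$ such that $d_j\ge0$ for $1\le j\le J$ and $d_j<0$ for $j>J$. Let $c=q_{J-1}/q_J\ge1$, with $c=1$ if $J=\infty$. By Lemma \ref{lattice}(i), $q_{j-1}/q_j\ge c$ for $1\le j\le J$ and $q_{j-1}/q_j\le c$ for $j>J$. Thus $q_{j-1}d_j\ge cq_jd_j$ for all $j\ge1$. With \eqref{dsum}, this gives
\[
Pv_n(i-1)-v_n(i)=\sum_{j\ge1}q_{j-1}d_j\ge c\sum_{j\ge1}q_jd_j\ge Pv_n(i)-v_n(i).
\]
Therefore $v_{n+1}(i-1)\ge\beta Pv_n(i-1)\ge\beta Pv_n(i)=v_{n+1}(i)$.
\end{proof}

\begin{Theorem}\label{mono}
Suppose that $X$ has no upward jumps and that Assumption \ref{LC} holds. Then $V/Z$ is decreasing in $x$ and increasing in $s>0$. In particular $\cD_{s'}\subset\cD_s$ for $0<s<s'$.
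\end{Theorem}
\begin{proof}
Put $u_n=v_n/z_n$. By Lemma \ref{unimodal}, $u_n=\hat g$ on $\{i\le i_n\}$, while on $\{i\ge i_n\}$ it is a decreasing function divided by an increasing one. So $u_n$ is decreasing and bounded.

We prove $u_{n+1}\ge u_n$ by induction. For $n=0$ it holds because $u_0=\hat g$. On $i\ge0$ it holds because $u_n=v_n$ there. Let $n\ge1$ and $i<0$. Then, at $i$,
\[
\frac{Pv_n}{z_{n+1}}=\frac{P(z_nu_n)}{Pz_n}\ge\frac{P(z_nu_{n-1})}{Pz_n}\ge\frac{P(z_nR_{n-1}u_{n-1})}{P(z_nR_{n-1})}=\frac{Pv_{n-1}}{z_n}.
\]
The first inequality is the induction hypothesis. The second is (F3) for the increasing function $R_{n-1}$ and the decreasing function $u_{n-1}$, under the law proportional to $q_{i-j}z_n(j)$. Multiplying by $\beta$ and taking the maximum with $\hat g(i)$ gives $u_{n+1}(i)\ge u_n(i)$.

Both properties pass to $V/Z$ by Lemma \ref{lattice}(iii) and continuity. The last assertion follows because $V/Z\ge g$, with equality exactly on $\cD$.
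\end{proof}

\begin{Proposition}\label{boundary}
Under the hypotheses of Theorem \ref{mono}, $\cD_s=(-\infty,b(s)]$ for all $s>0$. The function $b$ is continuous and decreasing, $B\le b<k$, and $b(0+)=k$.
\end{Proposition}
\begin{proof}
(i) \emph{The shape of $\cD_s$.} Let $x\in\cD_s$ and $y<x$. By Theorem \ref{mono}, $x\in\cD_{s-t}$ for all $t<s$. The process $X^y$ cannot jump over $x$, so it stays below $x<k$ before $\tau_\cD$. Formula \eqref{dynG} gives $V(s,y)=G(s,y)-\E A_{\tau_\cD}\le G(s,y)$, so $y\in\cD_s$. The set $\cD_s$ is closed, and is therefore a half-line $(-\infty,b(s)]$ with $B(s)\le b(s)<k$. The function $b$ is decreasing by Theorem \ref{mono}. It is left-continuous because $\cD$ is closed.

(ii) \emph{Right-continuity.} Suppose that $b(s_0+)<b(s_0)$. Take a non-zero test function $\phi\ge0$ supported in $(b(s_0+),b(s_0))$. Put $u=V-F\ge0$ and $J(s)=\int u(s,x)\phi(x)\,dx$. By Lemmas \ref{ito} and \ref{measure}, $\cA u=\mu$ on $\cC$. Hence, in the sense of distributions on $s>s_0$,
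\begin{equation}\label{Jprime}
J'(s)\le\int u(s,x)(\mathbb L^*\phi-r\phi)(x)\,dx-rK\int Z(s,x)\phi(x)\,dx.
\end{equation}
The function $\mathbb L^*\phi-r\phi$ is integrable and supported in $(-\infty,b(s_0)]$. On this half-line $u$ is bounded, and $u(s,x)\to0$ as $s\downarrow s_0$. So $J(s_0+)=0$, while the right-hand side of \eqref{Jprime} stays below a negative constant near $s_0$. This contradicts $J\ge0$.

(iii) \emph{The limit at maturity.} Suppose first that $L<K$ and $b(0+)<k$. Repeat (ii) with $s_0=0$ and with $\phi$ supported in $(\ell\vee b(0+),k)$. There $Z=1$, and $u(s,x)\to0$ as $s\downarrow0$ for all $x<k$ other than $\ell$. We reach the same contradiction.

Now let $L\ge K$ and $\delta>0$. For $x\le k-2\delta$, log-concavity of $Z(s,\cdot)$ and $Z(s,\ell)=1$ give
\[
G(s,x)\le KZ(s,k-2\delta)\le KZ(s,\ell-\delta)Z(s,k-\delta).
\]
For small $s$ this is less than $G(s,k-\delta)$, since $Z(s,\ell-\delta)\to0$. The maximisers of $G(s,\cdot)$ then exceed $k-2\delta$, and so does $b(s)$.
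\end{proof}

\subsubsection{In the Case of Upward Jumps}

We now make no assumption on the downward jumps.

\begin{Theorem}\label{island}
Suppose that $\Pi(0,\infty)>0$, and fix $K,T>0$. There are levels $L>K$, arbitrarily close to $K$, with the following property. For some $0<s_1<s_*<T$ and $x_0<x_1<x_*<k$,
\[
(s_*,x_0)\in\cD,\qquad(s_*,x_1)\in\cC,\qquad(s_*,x_*)\in\cD,\qquad(s_1,x_*)\in\cC,
\]
and no threshold rule is optimal. If $\Pi(0,\infty)<\infty$, every $L>K$ close enough to $K$ has this property.
\end{Theorem}

The proof uses the Gaussian isoperimetric inequality \cite{Bor} in the following form, where $\ol\Phi$ is the standard normal tail. Let $\Psi$ be a measurable functional of $W$ such that $|\Psi(W+\int_0^\cdot f)-\Psi(W)|\le c\|f\|_{L^2}$ for all $f\in L^2$. If $\P(\Psi\ge z)=\ol\Phi(\alpha)$, then for $u\ge0$,
\begin{equation}\label{borell}
\P(\Psi\ge z+cu)\le\ol\Phi(\alpha+u)\le e^{-\alpha u}\,\P(\Psi\ge z).
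\end{equation}

\begin{proof}[Proof of Theorem \ref{island}]
Write $\ol\Pi(y)=\Pi[y,\infty)$. Call $a>0$ \emph{good} if $\lambda:=\ol\Pi(2a)>0$ and
\begin{equation}\label{good}
y^2\,\ol\Pi(y)\le8a^2\lambda\qquad\text{for }0<y\le2a.
\end{equation}
The function $y^2\ol\Pi(y)$ is positive for small $y$ and tends to zero at zero. If $2a\in(0,a_0]$ is a point where it exceeds half its supremum over $(0,a_0]$, then $a$ is good. So there are arbitrarily small good numbers. If $\Pi(0,\infty)<\infty$, every small $a$ is good.

Let $\ell=k+a$. All limits below are taken as $a\to0$ through good numbers. Put
\[
\Lambda=-\log(\lambda a^2),\qquad s_0=\frac{a^2}{\sigma^2\Lambda},\qquad s_1=\frac{s_0}{16},\qquad s_3=4s_0,\qquad \xi=\lambda s_0=\frac{e^{-\Lambda}}{\sigma^2\Lambda}.
\]
Then $\Lambda\to\infty$ and $\sqrt{s_0}=o(a)$. The number $\xi$ is the order of the probability of reaching $\ell$ from $k$ by a jump within time $s_0$.

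\smallskip
(i) \emph{The contribution of the jumps.} Let $E=\{\sup_{t\le s_3}Y_t\le a/2\}$. We claim that
\begin{equation}\label{E}
\P(E^c)\le(2048+o(1))\,\xi.
\end{equation}
Let $Y'$ be $Y$ with its jumps in $[a/8,\infty)$ removed. By \eqref{good}, the two processes differ on $[0,s_3]$ with probability at most $s_3\ol\Pi(a/8)\le2048\,\xi$. Take $\vartheta=4\Lambda/a$. The drift and the downward jumps of $Y$ contribute $o(\vartheta^2)$ to $\log\E e^{\vartheta Y'_1}$, and the compensation of the removed jumps contributes a non-positive term. For $z\ge0$ we have $e^z-1-z\le z^2+z^3e^z$. Moreover,
\[
\int_{(0,a/8)}y^2\,\Pi(dy)\to0,\qquad\int_{(0,a/8)}y^3\,\Pi(dy)\le\int_0^{a/8}3y^2\,\ol\Pi(y)\,dy\le3\lambda a^3.
\]
Since $s_3\vartheta^2=O(\Lambda)$, we obtain
\[
s_3\log\E e^{\vartheta Y'_1}\le o(\Lambda)+768\,\xi\Lambda^3e^{\Lambda/2}=o(\Lambda).
\]
Doob's inequality gives $\P(\sup_{t\le s_3}Y'_t>a/2)\le e^{-2\Lambda+o(\Lambda)}=o(\xi)$. This proves \eqref{E}.

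Put $C_1=2100$. For small $a$,
\begin{equation}\label{early}
Z(s_1,k)\le\P(E^c)+\P\Big(\sigma\sup_{t\le s_1}W_t\ge a/2\Big)=\P(E^c)+2\ol\Phi(2\sqrt\Lambda)\le C_1\xi.
\end{equation}

\smallskip
(ii) \emph{Where $Z$ is of order $\xi$, one continues near the strike.} Let $t=s_1/2$. A jump of size at least $2a$ occurs before $t$ with probability $(1+o(1))\lambda t$. The process with these jumps removed is independent of them, and by (F2) it exceeds $-a/2$ at time $t$ with probability $1-o(1)$. Hence, for small $a$,
\[
Z(t,k-4\sqrt{s_0})\ge\P(X_t\ge3a/2)\ge\xi/64.
\]
By (F2), $\P(-2\sqrt{s_0}\le X_t\le-\sqrt{s_0})$ has a positive limit. Stopping at time $t$ therefore shows that there is $c_1>0$, independent of $a$, such that
\[
V(s,x)\ge V(s_1,x)\ge c_1K\xi\sqrt{s_0}\qquad\text{for }s\ge s_1,\ x\in[k-2\sqrt{s_0},k].
\]
Fix $\delta\in(0,1)$ with $2\delta C_1<c_1$, and put $x_1=k-2\delta\sqrt{s_0}$ and $x_2=k-\delta\sqrt{s_0}$. As $g(k-y)\le Ky$ for $y\ge0$,
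\begin{equation}\label{inC}
s\ge s_1,\quad x\in[x_1,k],\quad Z(s,x)\le C_1\xi\qquad\Longrightarrow\qquad(s,x)\in\cC.
\end{equation}

\smallskip
(iii) \emph{A steep rise of $Z$ between $x_1$ and $x_2$.} Fix $M>C_1$, to be chosen in (iv) independently of $a$. We have
\[
Z(s_3,x_2)\ge\P(\sigma W_{s_3}\ge2a)\,\P(Y_{s_3}\ge-a/2)=e^{-\Lambda/2+o(\Lambda)},
\]
which exceeds $M\xi$ for small $a$. By \eqref{early} and continuity, there is $s_2\in(s_1,s_3)$ with
\begin{equation}\label{high}
Z(s_2,x_2)=M\xi.
\end{equation}
Condition on $Y$, and define $\alpha$ by $\ol\Phi(\alpha)=\P(x_2+\ol X_{s_2}\ge\ell\,|\,Y)$. On $E$ this probability is at most $2\ol\Phi(\sqrt\Lambda/4)$, so $\alpha\to\infty$ uniformly on $E$. Apply \eqref{borell} to $\Psi=\ol X_{s_2}$ with $c=2\sigma\sqrt{s_0}$ and $u=\delta/(2\sigma)$. On $E$ we get
\[
\P(x_1+\ol X_{s_2}\ge\ell\,|\,Y)\le o(1)\,\P(x_2+\ol X_{s_2}\ge\ell\,|\,Y),
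\]
with a deterministic $o(1)$. Taking expectations and using \eqref{E} and \eqref{high}, we find that for small $a$,
\begin{equation}\label{low}
Z(s_2,x_1)\le\P(E^c)+o(1)M\xi\le C_1\xi.
\end{equation}

\smallskip
(iv) \emph{A stopping point above $x_1$.} Let $w(s,x)=\E g(X^x_s-rs)$. This function is continuous and decreasing in $x$, and $w\ge g$ by Jensen's inequality. The process $w(s-t,X^x_t-rt)$ is a martingale. So for all stopping times $\tau\le s$,
\begin{equation}\label{wsuper}
\E\big[e^{-r\tau}w(s-\tau,X^x_\tau)\big]\le w(s,x).
\end{equation}
By (F2), $w(s_2,x_2)\le K(\delta\sqrt{s_0}+rs_2+\E[|X_{s_2}|\wedge1])\le C_2K\sqrt{s_0}$, where $C_2$ depends on neither $a$ nor $M$. By \eqref{high}, $G(s_2,x_2)\ge\frac12K\delta\sqrt{s_0}\,M\xi$. Choose $M>\max\{C_1,2C_1C_2/\delta\}$. Then
\[
S:=\sup_{[0,s_2]\times\R}(G-C_1\xi w)>0.
\]
The function $G-C_1\xi w$ is non-positive where $x\ge k$ or $Z\le C_1\xi$. By \eqref{early} and \eqref{low}, it is thus non-positive on $[0,s_2]\times\R$ outside the rectangle $(s_1,s_2]\times(x_1,k)$. It is continuous on the closure of this rectangle. Hence $S$ is attained at a point $(s_*,x_*)$ of the rectangle. Starting from this point, \eqref{wsuper} gives
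\[
\E\big[e^{-r\tau}G(s_*-\tau,X^{x_*}_\tau)\big]\le C_1\xi w(s_*,x_*)+S\,\E e^{-r\tau}\le G(s_*,x_*).
\]
The last inequality is strict unless $\tau=0$ almost surely. So $(s_*,x_*)\in\cD$, and stopping at once is the only optimal rule there.

\smallskip
(v) \emph{Conclusion.} By \eqref{low} and \eqref{inC}, $(s_*,x_1)\in\cC$. By \eqref{early} and \eqref{inC}, $(s_1,x_*)\in\cC$. Lemma \ref{below} provides $x_0$, and $s_*<s_3<T$ for small $a$. Suppose that $\tau_c$ were optimal from every starting point. Then $x\le c(s)$ would imply $x\in\cD_s$. Since $\cC$ is open, we would have $c<x_1$ in a neighbourhood of $s_*$. Starting from $(s_*,x_*)$, we would then have $\tau_c>0$ almost surely, contrary to (iv).
\end{proof}

\subsection{The Optimal Stopping Rule}\label{sR}

\begin{Theorem}\label{main}
Suppose that Assumption \ref{LC} holds, and fix $K,T>0$. The following are equivalent.
\begin{itemize}
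\item[(a)] $X$ has no upward jumps.
\item[(b)] For every $L>0$, a threshold rule is optimal.
\item[(c)] For every $L>0$ and $s\in(0,T]$, the set $\cD_s$ is connected.
\item[(d)] For every $L>0$, we have $\cD_{s'}\subset\cD_s$ whenever $0<s<s'\le T$.
\end{itemize}
When they hold, the supremum \eqref{problem} is attained by $\tau_b$, with $b$ as in Proposition \ref{boundary}.
\end{Theorem}
\begin{proof}
If (a) holds, then Lemma \ref{cont} and Proposition \ref{boundary} give (b), (c) and (d). If (a) fails, then all three fail by Theorem \ref{island}. For the last assertion, $b(0+)=k$ implies that $g(X^x_T)=0$ almost surely on $\{\tau_b=T\}$. By Proposition \ref{azema}, $\tau_b$ thus has the same expected gain in \eqref{problem} as in \eqref{V}.
\end{proof}

It remains to identify $b$. While $b=\ell$, only a fraction of the local time term in \eqref{A} enters the early exercise premium. We treat this fraction as part of the unknown.

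\begin{Definition}
A pair $(c,\chi)$ is \emph{admissible} if $c:(0,T]\to(-\infty,k)$ is continuous, $\chi:(0,T]\to[0,1]$ is Borel, $\chi=1$ where $c>\ell$, and $\chi=0$ where $c<\ell$. For such a pair, put $U^{c,\chi}(0,x)=G(0,x)$ and, for $s>0$,
\begin{align*}
U^{c,\chi}(s,x)={}&e^{-rs}\int_\ell^\infty g(y)p_s(y-x)\,dy+\int_0^se^{-rt}\int_{-\infty}^{c(s-t)}h(s-t,y)p_t(y-x)\,dy\,dt\\
&+\int_0^se^{-rt}\chi(s-t)\eta(s-t)p_t(\ell-x)\,dt.
\end{align*}
\end{Definition}

All three terms are non-negative, and none of them involves $V$. The sum $c(s)+\chi(s)$ determines both $c(s)$ and $\chi(s)$, so there is one real unknown at each time. If $L\ge K$, the first and third terms vanish.

\begin{Theorem}\label{inteq}
Suppose that $X$ has no upward jumps and that Assumption \ref{LC} holds. For all $K,L,T>0$ there is an admissible pair $(b,\chi_b)$, with $b$ the optimal boundary, such that $V=U^{b,\chi_b}$ on $(0,T]\times\R$. This pair solves
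\begin{equation}\label{eq}
U^{c,\chi}(s,c(s))=G(s,c(s)),\qquad0<s\le T.
\end{equation}
Every admissible solution of \eqref{eq} satisfies $c=b$ everywhere and $\chi=\chi_b$ almost everywhere.
\end{Theorem}

\begin{proof}[Proof of the representation]
Let $m$ be the measure of Lemma \ref{measure}. If a test function is supported in the open set $\{x<b(s)\}$, then its image under $\cA^*$ vanishes outside this set. As $V=F$ there, we get $m=\mu$ on $\{x<b(s)\}$. On the graph of $b$, which is Lebesgue null, we have $0\le m\le\mu$. The Radon--Nikodym theorem therefore gives
\[
m(ds,dx)=h(s,x)I\{x<b(s)\}\,ds\,dx+\chi_b(s)\eta(s)\,ds\,\delta_\ell(dx),
\]
with $(b,\chi_b)$ admissible.

Mollify $V$ in $(s,x)$ and apply Dynkin's formula between the times $\delta$ and $s-\delta$. The function $V$ is bounded and continuous on strips. The measure $m$ is finite on strips and does not charge fixed times. The kernel $p_t(y)$ is bounded and continuous for $t\ge\delta/2$. We may thus remove the mollification, and we obtain
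\[
\cP_\delta V(s,x)-\cP_{s-\delta}V(s,x)=\int_{[\delta,s-\delta]\times\R}e^{-r(s-u)}p_{s-u}(y-x)\,m(du,dy).
\]
Let $\delta\downarrow0$, using Lemma \ref{cont} on the left and monotone convergence on the right. This gives $V=U^{b,\chi_b}$. Taking $x=b(s)$ gives \eqref{eq}.
\end{proof}

\begin{proof}[Proof of uniqueness]
Let $(c,\chi)$ be an admissible solution and write $U=U^{c,\chi}$. Define $A^c$ as in \eqref{A}, with $hI\{x<c(s)\}$ and $\chi\eta$ in place of $h$ and $\eta$. Then $U(s,x)=\E[e^{-rs}G(0,X^x_s)+A^c_s]$. By the strong Markov property, for every stopping time $\tau\le s$,
\begin{equation}\label{markov}
U(s,x)=\E\big[e^{-r\tau}U(s-\tau,X^x_\tau)+A^c_\tau\big]
\end{equation}
as an identity in $[0,\infty]$. The same holds for $V$ and the process $A^b$ built from $(b,\chi_b)$. Put
\[
\tau_c^+=\inf\{t\in[0,s):X^x_t\ge c(s-t)\}\wedge s.
\]

(i) \emph{$U=G$ on $\{x\le c(s)\}$.} Start from $x<c(s)$. There are no upward jumps and $c$ is continuous, so at $\tau_c^+$ the process is either on the curve $c$ or at maturity. In both cases $U=G$ there. Also $A^c=A$ on $[0,\tau_c^+]$. Now compare \eqref{markov} with \eqref{dynG}.

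(ii) \emph{$U\le V$.} If $x>c(s)$, then $A^c_{\tau_c}=0$. By (i) and \eqref{markov}, $U(s,x)$ is the expected gain of $\tau_c$, which is at most $V(s,x)$.

(iii) \emph{$c\ge b$.} Suppose that $c(s)<b(s)$, and start from $x=c(s)$. Then $U(s,x)=V(s,x)$, and $A^b=A$ on $[0,\tau_b^+]$. Subtract the two versions of \eqref{markov} at $\tau_b^+$. By (ii),
\[
0\ge\E\big[A_{\tau_b^+}-A^c_{\tau_b^+}\big]\ge\E\int_0^{\tau_b^+}e^{-rt}h(s-t,X^x_t)I\{X^x_t>c(s-t)\}\,dt.
\]
The curves $b$ and $c$ are continuous and $\sigma>0$. So with positive probability the process spends a positive time strictly between them before $\tau_b^+$. As $h>0$ there, the last expectation is positive, which is a contradiction.

(iv) \emph{$c\le b$.} Suppose that $b(s)<x<c(s)$. Then $V(s,x)>G(s,x)=U(s,x)$. By (i) and (iii), $U=V$ at the point reached at time $\tau_b$. Also $A^b_{\tau_b}=0$. Hence \eqref{markov} gives $V(s,x)-U(s,x)=-\E A^c_{\tau_b}\le0$, again a contradiction.

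(v) \emph{$\chi=\chi_b$.} Since $c=b$ and $\tau_b$ is optimal, (i) and (ii) give $U=V$. Integrating the difference of the two representations over $x$, we find
\[
\int_0^se^{ru}\big(\chi(u)-\chi_b(u)\big)\eta(u)\,du=0\qquad\text{for all }s\le T.
\]
If $L<K$, then $\eta>0$ and the claim follows. If $L\ge K$, then $\chi=\chi_b=0$ by admissibility.
\end{proof}

The case $b=\ell$ cannot be ignored in \eqref{eq}, because the boundary never crosses $\ell$ instantly.

\begin{Proposition}\label{stick}
Under the hypotheses of Theorem \ref{inteq}, the set $\{s>0:b(s)=\ell\}$ is either empty or an interval of positive length.
\end{Proposition}
\begin{proof}
The set is an interval because $b$ is monotone. Suppose that it is a single point $s_0$, and take $T>s_0$. Then $L<K$, and $\chi_b$ equals one for $s<s_0$ and zero for $s>s_0$. Put $u=V-F\ge0$. By \eqref{dynF} and \eqref{markov},
\begin{equation}\label{uid}
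u(s,x)=\cP_tu(s,x)-\E[A_t-A^b_t],\qquad t<s.
\end{equation}
The process $A-A^b$ is increasing by Lemma \ref{ito}(i).

For $s<s_0$ we have $u=0$ on $x\le\ell$, and Theorem \ref{mono} gives $V\le K-L$ on $x\ge\ell$. Thus $u(s,x)\le(e^x-L)^+$. For small $t$, the function $f_t(y)=t^{-1/2}u(s_0-t,\ell+y\sqrt t)$ therefore satisfies $0\le f_t(y)\le Le^y$.

Apply \eqref{uid} at $(s_0,\ell)$, where $u=0$. The local time terms cancel, so
\[
e^{-rt}\,\E f_t(X_t/\sqrt t)\le t^{-1/2}\,\E\int_0^th(s_0-v,X^\ell_v)\,dv.
\]
The right-hand side tends to zero as $t\downarrow0$. This follows from (F1) and Lemma \ref{ito}(ii), since $\|h_0\|_{L^1}$ can be made arbitrarily small by increasing $C$.

By (F2), $f_t(\sigma W_1)\to0$ in probability. The laws of $W_1$ and $W_2$ are equivalent, so the same holds for $f_t(\sigma W_2)$, and then for $f_t(X_{2t}/\sqrt t)$. The last family is bounded in $L^2$, because $\log\E e^{\vartheta X_1}=O(\vartheta^2)$ as $\vartheta\to\infty$. Hence $\E f_t(X_{2t}/\sqrt t)\to0$.

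Now apply \eqref{uid} at $(s_0+t,\ell)$ over the time $2t$:
\[
0\le t^{-1/2}u(s_0+t,\ell)\le\E f_t(X_{2t}/\sqrt t)-t^{-1/2}\int_0^te^{-rv}\eta(s_0+t-v)p_v(0)\,dv.
\]
By (F2), the right-hand side tends to $-2\eta(s_0)/\sqrt{2\pi\sigma^2}<0$. This is a contradiction.
\end{proof}

\begin{appendices}
\section{Auxiliary Results}

\subsection{Continuity and Approximation}\label{appA}

\begin{proof}[{\bf Proof of Lemma \ref{cont}}]
Let $N_\delta=[0,\delta]\times[\ell-\delta,\ell+\delta]$. Take a continuous function $\zeta_\delta$ with values in $[0,1]$ that vanishes on $N_{\delta/2}$ and equals one outside $N_\delta$. The gain $\zeta_\delta G$ is continuous and vanishes as $|x|\to\infty$, so it is uniformly continuous on $[0,T]\times\R$. Let $\omega$ be its modulus of continuity and $V^\delta$ its value function.

The two gains differ only on $N_\delta$. For $s>\delta$ and $\alpha>0$, it follows that
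\begin{equation}\label{cut}
0\le V(s,x)-V^\delta(s,x)\le K\,\P\big(|X^x_{s-\delta}-\ell|\le\delta+\alpha\big)+K\,\P\Big(\sup_{t\le\delta}|X_t|\ge\alpha\Big).
\end{equation}
By (F1) and (F2), $V^\delta\to V$ uniformly on strips.

If a stopping time is delayed by at most $\rho$, the strong Markov property shows that its expected gain for $\zeta_\delta G$ changes by at most
\begin{equation}\label{delay}
\omega(\rho+\alpha)+Kr\rho+K\,\P\Big(\sup_{t\le\rho}|X_t|\ge\alpha\Big).
\end{equation}
The same bound compares a stopping time $\tau$ for the maturity $s+\rho$ with $\tau\wedge s$ for the maturity $s$. Thus $V^\delta$ is continuous in $s$, uniformly in $x$. It has modulus $\omega$ in $x$. So $V$ is continuous for $s>0$. At $(0,x)$ with $x\ne\ell$, continuity of $V$ follows from that of $G$ and from (F2).

Started from $s>0$, the path $(s-t,X^x_t)$ almost surely stays at a positive distance from $(0,\ell)$. The gain process is therefore bounded, right-continuous and left-continuous over stopping times. The remaining assertions are then the basic theorem of optimal stopping, see \cite[Theorem 2.2 and Corollary 2.9]{PS}.
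\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lattice}}]
For $j\ge1$ put
\[
\lambda_j=\int_{j\varepsilon}^{(j+1)\varepsilon}\nu(y)\,dy+\varepsilon2^{-j}+\frac{\sigma^2}{2\varepsilon^2}I\{j=1\},\qquad q_j=\Delta\lambda_j.
\]
Define $q_{-1}$ by $q_{-1}(e^\varepsilon-1)=e^{r\Delta}-1+\sum_{j\ge1}q_j(1-e^{-j\varepsilon})$, and let $q_0$ be the remaining mass. Then (ii) holds.

The sequence $(\lambda_j)$ is positive and decreasing. Under Assumption \ref{LC}, each of its three terms satisfies $a_j^2\le a_{j-1}a_{j+1}$ for $j\ge2$. By the Cauchy--Schwarz inequality, so does their sum. For fixed $\varepsilon$, as $\Delta\to0$ we have $q_0\to1$, while $q_{-1}$, $q_1$ and $q_1^2/q_2$ tend to zero. Choose $\Delta$ so small that $q_{-1}\le\frac12$ and $q_0\ge\max\{q_1,q_1^2/q_2\}$. Then (i) holds.

Let $X^N$ be the walk that makes the step $-j\varepsilon$ with probability $q_j$ at each multiple of $\Delta$. For $\vartheta$ purely imaginary, put
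\[
\vartheta_\varepsilon=\frac{e^{\vartheta\varepsilon}-1}{e^\varepsilon-1}=\vartheta+\frac\varepsilon2\vartheta(\vartheta-1)+O(\varepsilon^2).
\]
Since $\varepsilon\int_\varepsilon^\infty(y\wedge1)\nu(y)\,dy\to0$, dominated convergence gives
\begin{align*}
\frac{\E e^{\vartheta X^N_\Delta}-1}{\Delta}&=\vartheta_\varepsilon\frac{e^{r\Delta}-1}{\Delta}+\sum_{j\ge1}\lambda_j\big(e^{-\vartheta j\varepsilon}-1+\vartheta_\varepsilon(1-e^{-j\varepsilon})\big)\\
&\longrightarrow r\vartheta+\frac{\sigma^2}2\vartheta(\vartheta-1)+\int_0^\infty\big(e^{-\vartheta y}-1+\vartheta(1-e^{-y})\big)\nu(y)\,dy.
\end{align*}
The limit is the exponent of $X$. By Skorokhod's theorem on random walks \cite[Theorem 16.14]{Kal}, $X^N\to X$ in law in the Skorokhod space.

The number $z_n(i)$ is the mean of $z_0$ at the position of the walk started from the site $i$, stopped at the site $0$ or after $n$ steps. Hence, for $\alpha>0$,
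\[
\P(x+\ol X^N_s\ge\ell)\le z_n(i)\le\P(x+\ol X^N_s\ge\ell-\alpha)+2^{-\alpha/\varepsilon}.
\]
As $\ol X_s$ has no atoms, $z_n(i)\to Z(s,x)$. By Lemma \ref{latticeTP}, which uses only (i), $z_n(i)$ is monotone in both variables. The function $Z$ is continuous away from $(0,\ell)$ and vanishes at $x=-\infty$. The convergence is therefore uniform over the lattice points of $[0,T]\times\R$ outside any $N_\delta$.

For the values, fix a small dyadic $\delta$ and put $\rho=s2^{-j}$ with $j$ large. We change the lattice problem in three steps. First, multiply its gain by $\zeta_\delta$. The error is bounded by \eqref{cut} with $X^N$ in place of $X$. Second, replace this gain by $\zeta_\delta G$. The error tends to zero by the uniform convergence just proved. Third, allow stopping only at multiples of $\rho$. The error is bounded by \eqref{delay} with $X^N$ in place of $X$. By weak convergence, the upper limits of the first and third bounds are at most the corresponding bounds for $X$.

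The resulting problem has $2^j$ periods. Its value converges to that of the same problem for $X$, by backward induction: $\E f(x+X^N_\rho)\to\E f(x+X_\rho)$ uniformly in $x$ for every bounded, uniformly continuous $f$, and each step of the induction preserves this class. Finally let $\rho\to0$, and then $\delta\to0$, choosing $\alpha$ small in each of \eqref{delay} and \eqref{cut}. This gives $v_n(i)\to V(s,x)$.
\end{proof}

\subsection{The Change-of-variable Formula}\label{appB}

\begin{proof}[{\bf Proof of Lemma \ref{ito}}]
Since $X$ has no upward jumps, it reaches $a>0$ with probability $e^{-\vartheta_0a}$, where $\vartheta_0\ge0$ is the largest root of $\E e^{\vartheta X_1}=1$. By Kendall's identity, the passage time has density $at^{-1}p_t(a)$, see \cite[Chapter VII]{Ber}. Thus
\begin{equation}\label{kendall}
Z(s,\ell-a)=e^{-\vartheta_0a}-a\int_s^\infty\frac{p_t(a)}{t}\,dt,\qquad Z_x(s,\ell-)=\vartheta_0+\int_s^\infty\frac{p_t(0)}{t}\,dt>0.
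\end{equation}
By (F1), $Z$ is $C^{1,2}$ on $(0,\infty)\times(-\infty,\ell]$ and $\eta$ is $C^1$. On each strip, $0\le Z_x\le C(1+\ell-x)$ for $x<\ell$.

(i) For $x<\ell$, every term of $h$ is non-negative. For $x>\ell$, the integrand in $h$ vanishes unless $x-y<\ell$, so it is non-negative when $L<K$. The sign of $\eta$ is that of $K-L$. If $L\ge K$, the set $\{x<k\}$ lies strictly below $\ell$.

(ii) Doob's inequality gives $Z(s,x)\le e^{rs+x-\ell}$. On a strip we therefore have
\[
|h|\le C(1+\ell-x)e^x\quad(x<\ell),\qquad |h|\le C+C\int_{x-\ell}^\infty(y\wedge1)\nu(y)\,dy\quad(x>\ell).
\]
The last integral is bounded for $x\ge\ell+1$. It is integrable over $x\in(\ell,\ell+1)$, because $\int(y\wedge1)^2\nu(y)\,dy<\infty$.

(iii) The process $Z(s-t,X^x_t)$ is a martingale until $X^x$ reaches $\ell$, so $Z_s=\mathbb LZ$ on $x<\ell$. Also $(\mathbb L-r)(K-e^x)=-rK$. The product rule for $\mathbb L$ then gives $\cA F=-h$ on $x<\ell$. For $x>\ell$, the same identity follows by writing $F=(K-e^x)-(K-e^x)(1-Z)$. The derivative $F_x$ jumps by $-(K-L)Z_x(s,\ell-)$ at $\ell$, which produces the term $-\eta\,\delta_\ell$. Since $F_{xx}$ is a locally finite measure, the integral in $\mathbb LF$ converges in $L^1_{\rm loc}$ and produces no singular term. Hence $\cA F=-\mu$.

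Let $F_n=F*\varphi_n$, where $\varphi_n$ are symmetric unimodal mollifiers in $x$. On strips, $|F_n|\le C(1+e^x)$, and $\cA F_n=-h*\varphi_n-\eta\,\varphi_n(\cdot-\ell)$ is bounded. As $\E e^{\ol X_s}<\infty$, It\^o's formula gives Dynkin's formula for $F_n$ at $\tau$. Now let $n\to\infty$. The term with $h*\varphi_n$ converges in $L^1$, by (ii) and the bound $p_t\le Ct^{-1/2}$. The processes $\int_0^t\varphi_n(X^x_u-\ell)\,du$ converge to $l_t$ in $L^2$, uniformly on bounded time intervals \cite[Chapter V]{Ber}. After an integration by parts, so does the term with $\eta$. This proves \eqref{dynF}.

(iv) There are no upward jumps, so $X^x\le k$ on $[0,\tau]$, and $F=G$ along this part of the path. The process $A$ is increasing there by (i). Apply \eqref{dynF} at $\tau\wedge(s-\delta)$ and let $\delta\downarrow0$, using bounded and monotone convergence.
\end{proof}
\end{appendices}

\end{document}
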